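# A RANDOMIZED PRIMAL-DUAL METHOD FOR LINEAR PROGRAMMING WITH ONE FACTORIZATION AND $\tilde O(\sqrt m)$ SOLVES PER BIT OF ACCURACY

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a linear program with $m$ equations and $n$ variables, classical interior methods gain one bit of accuracy from $O(\sqrt n)$ factorizations of matrices $ADA^T$, and the method of Lee and Sidford does so from $\tilde O(\sqrt m)$. We show that a single factorization is enough, and that it need be used only $\tilde O(\sqrt m)$ times. Here $\tilde O$ hides logarithmic factors.

Each major iteration of the proposed method halves a bound on the duality gap, with high probability. It requires one Cholesky factorization, $O(\sqrt m\log^3 n)$ triangular solves and products with $A$ and $A^T$, and $\tilde O(n\sqrt m+m^2)$ other operations. A deterministic variant requires $O(\log n)$ factorizations in place of one.

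The analysis assumes exact arithmetic and a known bound on the size of some optimal primal-dual pair. The bound is used to add artificial variables, which contribute a diagonal and one border row to $ADA^T$. Neither nondegeneracy nor a strictly feasible point is needed.

**Key words.** Linear programming, primal-dual methods, reuse of factorizations, leverage scores, cutting planes

## 1. Introduction

We consider the amount of linear algebra needed to solve the linear program and its dual,

$$
\begin{array}{ll}\text{minimize} & c^Tx\\ \text{subject to} & Ax=b,\ \ x\ge0,\end{array}
\qquad\qquad
\begin{array}{ll}\text{maximize} & b^Ty\\ \text{subject to} & c-A^Ty\ge0,\end{array}
\tag{1.1}
$$

where $A$ has $m$ rows and $n\ge m$ columns.

An interior method factorizes a sequence of matrices $ADA^T$ with $D$ diagonal, and a factorization usually costs far more than a solve with the factors. Gill, Murray, Ponceleón and Saunders [11] showed that convergence survives when the dual slacks in $D=XZ^{-1}$ are replaced by almost any positive vector. In their closing section they suggested that the best method may be decided by its linear algebra, and considered which $D$ would serve longest as a preconditioner if the factors were formed only periodically. This leads to two questions. How seldom can the factors be formed? How many solves must be paid in exchange?

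We show that one factorization and $\tilde O(\sqrt m)$ solves suffice per bit of accuracy. Up to logarithms, therefore, the exchange costs no additional solves, even by comparison with the bound of Lee and Sidford. The method is randomized, uses exact arithmetic, needs a bound on an optimal pair, and performs $\tilde O(n\sqrt m+m^2)$ further operations per bit. Theorem 7.1 gives the precise statement and a deterministic variant.

Section 2 defines the points at which factorizations are formed and the subproblem solved with each one. Sections 3 to 5 develop a dual method and a primal method for the subproblem, each of which supplies information to the other. Section 6 combines them, and Section 7 provides a starting point.

Short-step methods, beginning with Renegar [18], use $O(\sqrt n)$ factorizations per bit. Partial updating (Karmarkar [15], Vaidya [20]) replaces these by rank-one modifications, of which $O(n)$ per bit are needed in [20]. Lee and Sidford [16] reduced the number of linear systems to $\tilde O(\sqrt m)$ per bit, but their $D$ changes at every step. They later showed how to maintain a dense approximate inverse, at an amortized cost per step of $\tilde O(m^2)$ plus $\tilde O(1)$ products with $A$ [17]. Reuse of factors through updated preconditioners or quasi-Newton steps has been studied by Bellavia et al. [3] and by Gondzio and Sobral [12], among others.

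The closest recent work is that of Jiang, Kyng and Zöcklein [13], who need only $O(1)$ matrix inversions per bit. They form an $n\times n$ projection explicitly and then recenter by a coordinate method in $\tilde O(n^2)$ time. We know of no published method that combines a polylogarithmic number of factorizations per bit with $\tilde O(\sqrt m)$ solves.

Several ingredients have earlier sources. Weighting the constraints by leverage scores is central to [16], and the $\ell_1$ control of a long step is central to [13]. The dual method is related to acceleration with a ball oracle (Carmon et al. [5]), and its increasing weights to width reduction (Christiano et al. [6]). Learning curvature from unsuccessful steps follows Dunagan and Harvey [9] and Karmarkar, O'Carroll and Sidford [14]. The primal method takes from Atkinson and Vaidya [2] the use of reference values for cuts and the counting of cuts by a determinant. The doubling of weights in Section 6 is in the spirit of Clarkson [7].

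Our concern is the worst case. No numerical results are given, and no attempt has been made to obtain small constants.

### 1.1. Notation and Assumptions

The columns of $A$ are $a_j$, and $z(y)=c-A^Ty$. The vector of ones is $e$, capital letters $X$ and $S$ denote $\operatorname{diag}(x)$ and $\operatorname{diag}(s)$, and $t_+=\max\{t,0\}$. Quotients of vectors are taken componentwise. We write $\|\cdot\|$ for the two-norm and $\|u\|_E^2=u^TEu$. For a positive diagonal $D$, let

$$q_j(D)=a_j^T(ADA^T)^{-1}a_j .$$

Then $q_j$ is nonincreasing in $D$, and $\sum_jD_{jj}q_j(D)=m$.

A *solve* means one forward and one backward substitution with a Cholesky factor, together with one product with each of $A$ and $A^T$. Real arithmetic, square roots, exponentials and logarithms are exact and have unit cost. All constants implied by $O(\cdot)$ are absolute.

We assume $n\ge2$. Until Section 7 we also assume that $A$ has full row rank.

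## 2. Rounded Points and the Subproblem

### 2.1. Rounded Points

We call $(x,y,s,\mu)$ *rounded* if $x$ and $y$ are feasible for (1.1), $\mu>0$, and for every $j$,

$$0<s_j\le z_j(y),\qquad x_js_j\ge\mu/n,\qquad \mu\,q_j(XS^{-1})\le s_j^2. \tag{2.1}$$

The matrix to be factorized is $AXS^{-1}A^T$, in which the lower bound $s$ takes the place of the dual slacks. The inequalities (2.1) remain true if $x$ or $z$ is increased. (When the last one holds with equality, the numbers $x_js_j/\mu$ are the $\ell_1$ Lewis weights of $XA^T$; see Cohen and Peng [8].)

Fix a rounded point $(x^0,y^0,s,\mu)$ and let $z^0=z(y^0)$. After dividing $b$ and $x^0$ by $\mu$, we may take $\mu=1$. Let $LL^T=AX^0S^{-1}A^T$, and define

$$\hat a_j=L^{-1}a_j/s_j,\qquad \omega_j=x^0_js_j .$$

Then

$$\|\hat a_j\|\le1,\qquad \omega_j\ge1/n,\qquad \sum_j\omega_j\hat a_j\hat a_j^T=I. \tag{2.2}$$

One solve and $O(n)$ operations give all the products $\hat a_j^Tu$, or any one combination of the $\hat a_j$.

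### 2.2. The Subproblem

Given weights $w\ge0$ and a number $\Lambda\ge2$, define

$$F(z)=\tfrac12\sum_jw_j(\Lambda-z_j/s_j)_+^2,\qquad f(y)=-b^Ty+F(z(y)).$$

The subproblem is to minimize $f(y)$ subject to $z(y)\ge0$. Each feasible $x$ provides the lower bound

$$\ell(x)=-c^Tx+\min_{z\ge0}\{x^Tz+F(z)\}.$$

**Lemma 2.1.** *Let $x$ and $y$ be feasible, $z=z(y)$ and $\Gamma=f(y)-\ell(x)$. Then $\Gamma\ge0$ and $|\Gamma-x^Tz|\le\frac12\Lambda^2e^Tw$. Moreover, the indices for which both $z_j\le\Lambda s_j/3$ and $x_js_j\le\Lambda w_j/3$ have total weight $\sum w_j\le18\Gamma/\Lambda^2$.*

**Proof.** Let $\psi_j(t)=x_jt+\frac12w_j(\Lambda-t/s_j)_+^2$. Since $c^Tx-b^Ty=x^Tz$,

$$\Gamma=\sum_j\Big(\psi_j(z_j)-\min_{t\ge0}\psi_j(t)\Big).$$

Every term is nonnegative. Both $\psi_j(z_j)-x_jz_j$ and $\min_{t\ge0}\psi_j(t)$ lie in $[0,\frac12\Lambda^2w_j]$, which gives the bound on $|\Gamma-x^Tz|$. For an index of the stated kind with $w_j>0$, the minimum occurs at $t/s_j=\Lambda-x_js_j/w_j$. The corresponding term is

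$$\tfrac12w_j(\Lambda-z_j/s_j-x_js_j/w_j)^2\ge w_j\Lambda^2/18. \qquad ∎$$

Let $B$ be a number such that

$$(x^0)^Tz^0+\tfrac12\Lambda^2e^Tw\le B. \tag{2.3}$$

Then $B\ge e^T\omega\ge1$ and $B\ge e^Tw$. By Lemma 2.1, every feasible $y$ satisfies

$$f(y)\ge\ell(x^0)\ge f(y^0)-B. \tag{2.4}$$

Set $\eta=1/288$ and fix a *target* $\theta\in[f(y^0)-B,\ f(y^0)]$. Sections 4 and 5 will find either a feasible $y$ with $f(y)\le\theta+\eta B$, or a feasible $x$ with $\ell(x)\ge\theta$.

### 2.3. Cuts

A *cut* is an affine function

$$\chi(y)=\nu-p^Tz(y)-\kappa(b^Ty+\theta),$$

stored with its coefficients $(p,\kappa,\nu)$, such that

$$p\ge0,\qquad\kappa\ge0,\qquad p^Tz+\kappa F(z)\ge\nu\quad\text{for all }z\ge0. \tag{2.5}$$

A nonnegative combination of cuts is a cut. We shall express cuts in the variable $v$ defined by

$$y(v)=y^0+\sqrt B\,L^{-T}v.$$

A cut that is large at $y^0$ relative to its gradient can be turned into a primal feasible point.

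**Lemma 2.2.** *Let $\chi$ be a cut with $\chi(y(v))=\gamma+\pi^Tv$. Let $d_j=\hat a_j^T\pi$ and $\bar d=1+\|d\|_\infty$. If $\gamma\ge2\sqrt B\,\bar d$, then*

$$x=\frac{p+p'}{\kappa+\kappa'},\qquad\text{where}\quad p'=\frac{X^0(\bar de-d)}{\sqrt B},\quad\kappa'=\frac{\bar d}{\sqrt B},$$

*is feasible and satisfies $\ell(x)\ge\theta$.*

**Proof.** Differentiation gives $\pi=\sqrt BL^{-1}(Ap-\kappa b)$, while (2.2) gives $\pi=\sum_j\omega_jd_j\hat a_j=L^{-1}AX^0d$. Hence $Ap-\kappa b=AX^0d/\sqrt B$. Since $Ax^0=b$, it follows that $A(p+p')=(\kappa+\kappa')b$. Also $p'\ge0$ and $\kappa'>0$, so $x$ is feasible.

Because $F\ge0$, the coefficients $(p',\kappa',0)$ define a cut $\chi'$. From $\theta\le f(y^0)$ we have $b^Ty^0+\theta\le F(z^0)$, and so by (2.3),

$$\chi'(y^0)\ge-\frac{\bar d}{\sqrt B}\big(2(x^0)^Tz^0+F(z^0)\big)\ge-2\sqrt B\,\bar d.$$

The cut $\chi+\chi'$ is constant, with value $\nu-(\kappa+\kappa')(c^Tx+\theta)$. Evaluation at $y^0$ shows that this value is nonnegative. By (2.5), $\ell(x)\ge-c^Tx+\nu/(\kappa+\kappa')\ge\theta$. ∎

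## 3. A Penalty Function and Its Curvature

Both methods must keep $n$ affine quantities $d_j$ from growing beyond logarithmic size. An exponential penalty does this, but its Hessian may change too quickly to be followed at low cost. We therefore use a penalty whose curvature has a *nondecreasing* upper bound, the growth of which is controlled by the penalty itself.

Let $\phi(t)$ be either $\cosh t$ or $\cosh(t_+)$. For $d\in\mathbb R^n$ and $h\ge e$, define

$$P(d,h)=\sum_j\omega_j\Big(\frac{\phi(d_j)^2}{h_j}+h_j-2\Big).$$

To *raise* $h$ is to replace each $h_j$ by $\max\{h_j,\phi(d_j)\}$. For a fixed vector $\bar w\ge0$, let

$$K=\sum_j\big(\omega_j\max\{1,h_j/2\}+\bar w_j\big)\hat a_j\hat a_j^T. \tag{3.1}$$

Then $K\succeq I$, and $K$ does not decrease when $h$ is raised. The matrix $K$ is never formed.

**Lemma 3.1.** *The function $P$ is nonnegative, is convex and continuously differentiable in $d$, and does not increase when $h$ is raised. If $h_j\ge\phi(d_j)$ for all $j$, then*

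$$\phi(d_j)\le2+nP,\qquad\ln\det K\le\operatorname{tr}(K-I)\le\tfrac12P+e^T\bar w. \tag{3.2}$$

*If, in addition, $\phi(d_j')\le C\phi(d_j)$, then the one-sided second derivatives of $P$ with respect to its $j$-th argument at $d'$ are at most $8C^2\omega_j\max\{1,h_j/2\}$.*

**Proof.** The function $\phi^2$ is convex and continuously differentiable, and $\phi^2/h+h$ decreases in $h$ for $h\le\phi$. Since $\phi\ge1$, the $j$-th term of $P$ is at least $\omega_j(1/h_j+h_j-2)\ge\omega_j(h_j-2)_+$. With (2.2), this gives $P\ge0$ and (3.2). Finally, $(\phi^2)''\le4\phi^2$, so the second derivatives are at most $4C^2\omega_j\phi(d_j)^2/h_j\le4C^2\omega_jh_j$. ∎

Each method maintains an approximation $E$ to its own $K$, beginning with $E=I$. A vector $u$ *passes the test* if

$$u^TKu\le2u^TEu. \tag{3.3}$$

Whenever a test fails, $E$ receives the symmetric rank-one update

$$E\leftarrow E+\frac{(K-E)uu^T(K-E)}{u^T(K-E)u}.$$

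**Lemma 3.2.** *At all times $I\preceq E\preceq K$, and the number of failed tests is at most $\log_2\det K$.*

**Proof.** The Cauchy–Schwarz inequality for the semidefinite matrix $K-E$ shows that the update preserves $E\preceq K$. So does an increase in $K$. With $\bar u=(K-E)u$, the update multiplies $\det E$ by

$$1+\frac{\bar u^TE^{-1}\bar u}{u^T\bar u}\ge1+\frac{u^T\bar u}{u^TEu}>2. \qquad ∎$$

## 4. A Dual Method

The dual method maintains a point $Y/\tau$. It is offered a trial point $\hat y$, which need not be feasible. It repeatedly averages $\hat y$ into the current point, making a short correction each time. When this is no longer possible, it returns a cut that $\hat y$ violates.

Define

$$r=256\sqrt B,\qquad\kappa_0=\frac{2r}{\eta B},\qquad T=\lceil2\tau_0r/\eta\rceil,$$

where $\tau_0$ is the least positive integer such that

$$\tau_0\ge2+\ln(4+12nT/\eta). \tag{4.1}$$

Thus $\tau_0=O(\log(nB))$ and $T=O(\sqrt B\log(nB))$.

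In this section $\phi(t)=\cosh(t_+)$ and $\bar w=\kappa_0w$. The merit function is

$$\Psi(Y,\tau)=P(d,h)+\kappa_0\tau\big(f(Y/\tau)-\theta\big),\qquad\text{where}\quad d_j=\tau_0-\frac{\tau c_j-a_j^TY}{s_j}.$$

For fixed $h$ it is convex on $\tau>0$, since its second term is the perspective of a convex function. Initially $(Y,\tau)=(\tau_0y^0,\tau_0)$ and $h=e$, so that $d\le0$ and $P=0$.

Given $\hat y$, let $(\tilde Y,\tilde\tau)=(Y+\hat y/r,\ \tau+1/r)$. With all derivatives evaluated at this point, define

$$\tilde\chi(y)=\frac1r\big(y^T\nabla_Y\Psi+\partial_\tau\Psi\big),\qquad\tilde g=L^{-1}\nabla_Y\Psi,\qquad\sigma=\max\{1,\|\tilde g\|_{E^{-1}}\}. \tag{4.2}$$

The quantities $Y$, $\tau$, $h$, $E$ and the count of accepted steps are retained between calls of the following algorithm.

**Algorithm DM** (Dual Minor Iterations, called with a vector $v$)

> Set $\hat y=y(v)$;
> **while** fewer than $T$ steps have been accepted **do**
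> &emsp;**if** $z_j(\hat y)<-rs_j$ for some $j$ **then return** $\chi(y)=-z_j(y)/(rs_j)$;
> &emsp;Compute $(\tilde Y,\tilde\tau)$ and the quantities (4.2);
> &emsp;**if** $\tilde\chi(\hat y)\ge\sigma/256$ **then return** $\chi=256\tilde\chi/\sigma$;
> &emsp;Set $u=-E^{-1}\tilde g/(128\sigma)$;
> &emsp;**if** $u$ passes the test (3.3) **then** accept $(Y,\tau)=(\tilde Y+L^{-T}u,\ \tilde\tau)$ and raise $h$;
> **end do**;
> **stop** with $y=Y/\tau$.

**Lemma 4.1.** *Every function $\chi$ returned by Algorithm DM is a cut with $\chi(\hat y)\ge1$. The gradient $g$ of $\chi(y(v))$ with respect to $v$ satisfies $g^TK^{-1}g\le1$ for the current $K$ and all later ones.*

**Proof.** A function of the first kind is a cut with $\kappa=\nu=0$, and its gradient is $g=\hat a_j/256$.

For the second kind, let $\tilde z=z(\tilde Y/\tilde\tau)$ and $\bar p_j=s_j^{-1}\,\partial P/\partial d_j\ge0$. Differentiation gives

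$$r\tilde\chi(y)=-\bar p^Tz(y)+\kappa_0\Big(F(\tilde z)+\nabla F(\tilde z)^T(z(y)-\tilde z)-b^Ty-\theta\Big).$$

The coefficients are $p=\bar p-\kappa_0\nabla F(\tilde z)$, $\kappa=\kappa_0$ and $\nu=\kappa_0(F(\tilde z)-\nabla F(\tilde z)^T\tilde z)$. They satisfy (2.5) because $F$ is convex and nonincreasing. The gradient of the returned cut is $g=\tilde g/\sigma$, so $g^TE^{-1}g\le1$. The result follows from Lemma 3.2 and the monotonicity of $K$. ∎

**Lemma 4.2.** *An accepted step increases $\Psi$ by at most $1$, and each $d_j$ by at most $2$.*

**Proof.** Since no cut was returned, the move to $(\tilde Y,\tilde\tau)$ increases each $d_j$ by at most $1$. By convexity,

$$\Psi(\tilde Y,\tilde\tau)\le\Psi(Y,\tau)+\tilde\chi(\hat y)\le\Psi(Y,\tau)+\sigma/256.$$

The correction changes $d_j$ by $\hat a_j^Tu$, and $|\hat a_j^Tu|\le\|u\|_E\le1/128$. As $\phi$ is nondecreasing, Lemma 3.1 applies along the correction with $C=\exp(129/128)$, for which $8C^2<64$. The second term of $\Psi$ has curvature at most $(\kappa_0/\tilde\tau)\sum_jw_j(\hat a_j^Tu)^2$, and $\tilde\tau\ge1$. The total curvature is therefore at most $64u^TKu\le128\|u\|_E^2$. Hence the correction changes $\Psi$ by at most

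$$\tilde g^Tu+64\|u\|_E^2\le-\frac{\|\tilde g\|_{E^{-1}}^2}{256\sigma}\le-\frac{\sigma-1}{256}.$$

The net increase is at most $1/256$, and raising $h$ adds nothing. ∎

**Lemma 4.3.** *Throughout Algorithm DM, the point $Y/\tau$ is feasible and $\ln\det K\le4T/\eta$. If the algorithm stops, then $f(y)\le\theta+\eta B$.*

**Proof.** Initially $\Psi\le\kappa_0\tau_0B\le T$, so Lemma 4.2 gives $\Psi\le2T$ throughout. Also $\tau\le\tau_0+T/r\le2T/r$.

We show by induction that $d_j\le\tau_0-2$ for all $j$. This is true initially. If it is true before a step, then $d_j\le\tau_0$ afterwards, which means that $Y/\tau$ is feasible. By (2.4), $f(Y/\tau)-\theta\ge-B$, and so

$$P\le\Psi+\kappa_0\tau B\le2T+4T/\eta\le6T/\eta.$$

Now (3.2) and (4.1) give $d_j\le\ln(4+2nP)\le\tau_0-2$, completing the induction.

It follows from (3.2) that $\ln\det K\le3T/\eta+\kappa_0B\le4T/\eta$. After $T$ steps we have $\tau\ge T/r$, and $P\ge0$ gives $f(y)-\theta\le2T/(\kappa_0\tau)\le\eta B$. ∎

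## 5. A Primal Method

The primal method chooses the vectors $v$ offered to Algorithm DM. It seeks multipliers for the returned cuts whose combination satisfies Lemma 2.2. It has its own $d$, $h$, $K$ and $E$, defined with $\phi(t)=\cosh t$ and $\bar w=0$.

### 5.1. The Algorithm

Let the stored cuts be $\chi_i(y(v))=\gamma_i+g_i^Tv$, and let $G$ have columns $g_i$. Each cut has a multiplier $\lambda_i>0$ and a *reference value* $\bar\lambda_i>0$. Let $\pi=G\lambda$ and $d_j=\hat a_j^T\pi$. The method tries to increase

$$\Pi(\lambda)=\gamma^T\lambda-P(d,h)-\tfrac12\sum_i(1-\lambda_i/\bar\lambda_i)_+^2 .$$

Define

$$H=25\,G^TEG+\operatorname{diag}(\bar\lambda)^{-2},\qquad\Delta^0=H^{-1}\nabla\Pi,\qquad v=-\nabla_\pi P-25\,EG\Delta^0. \tag{5.1}$$

If a new cut has gradient $g$, let

$$\Delta^1=-25\,H^{-1}G^TEg,\qquad\rho^2=25\|g+G\Delta^1\|_E^2+\|\Delta^1/\bar\lambda\|^2,\qquad\alpha=\frac1{8\max\{\rho,8\}}. \tag{5.2}$$

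The vector $\Delta^1$ minimizes the expression defining $\rho^2$, so it cancels as much of $g$ as the old multipliers allow. By the Sherman–Morrison–Woodbury formula,

$$\rho^2=25\,g^T\Big(E^{-1}+25\sum_i\bar\lambda_i^2g_ig_i^T\Big)^{-1}g. \tag{5.3}$$

We call the cut *short* if $\rho\le8$ and *long* otherwise.

**Algorithm PM** (Primal Minor Iterations)

> Start with no cuts, $h=e$ and $E=I$;
> **while** $\gamma^T\lambda<2\sqrt B\,(1+\|d\|_\infty)$ **do**
> &emsp;Compute $\Delta^0$ and $v$ from (5.1);
> &emsp;**if** $\|\Delta^0\|_H>1/8$ **then** (*ascent step*)
> &emsp;&emsp;Set $\Delta\lambda=\Delta^0/(8\|\Delta^0\|_H)$ and $\Delta\pi=G\Delta\lambda$;
> &emsp;**else**
> &emsp;&emsp;Call Algorithm DM with $v$; **if** it stops **then stop** with its $y$;
> &emsp;&emsp;Compute (5.2) for the returned cut;
> &emsp;&emsp;Set $\Delta\lambda=\Delta^0+\alpha\Delta^1$ and $\Delta\pi=G\Delta\lambda+\alpha g$;
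> &emsp;**end if**;
> &emsp;**if** $\Delta\pi$ passes the test (3.3) **then**
> &emsp;&emsp;Set $\lambda=\lambda+\Delta\lambda$;
> &emsp;&emsp;Store the new cut, if any, with multiplier and reference value $\alpha$;
> &emsp;&emsp;Raise $h$, and *reset* $\bar\lambda_i=\lambda_i$ for each $i$ with $\lambda_i<\bar\lambda_i/2$;
> &emsp;**end if**;
> **end do**;
> **stop** with the point $x$ given by Lemma 2.2 for the cut $\sum_i\lambda_i\chi_i$.

If the test fails, $E$ is updated, and the step and any new cut are discarded.

### 5.2. Convergence

**Lemma 5.1.** *The multipliers remain positive. An accepted ascent step or short cut increases $\Pi$ by at least $1/128$. An accepted long cut decreases $\Pi$ by at most $1/128$. Each reset increases $\Pi$ by at least a further $1/8$.*

**Proof.** Let $Q=25\|\Delta\pi\|_E^2+\|\Delta\lambda/\bar\lambda\|^2$. For an ascent step, $Q=1/64$. For a new cut, the definition of $\Delta^1$ gives

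$$25\,G^TE(g+G\Delta^1)+\operatorname{diag}(\bar\lambda)^{-2}\Delta^1=0.$$

The cross terms in $Q$ therefore vanish, and $Q=\|\Delta^0\|_H^2+\alpha^2\rho^2\le1/32$.

In both cases $|\Delta\lambda_i|\le\bar\lambda_i/4$. Since $\lambda_i\ge\bar\lambda_i/2$ at the start of each iteration, the multipliers remain positive. Also $|\hat a_j^T\Delta\pi|\le\|\Delta\pi\|_E\le1/20$. By Lemma 3.1 and (3.3), the curvature of $P$ along an accepted step is at most

$$8\exp(1/10)\,\Delta\pi^TK\Delta\pi\le25\|\Delta\pi\|_E^2.$$

The last sum in $\Pi$ has curvature at most $\|\Delta\lambda/\bar\lambda\|^2$, and a newly stored cut contributes zero to it. Thus $\Pi$ changes by at least its first-order change minus $Q/2$.

For an ascent step this is $\|\Delta^0\|_H/8-1/128\ge1/128$. For a new cut $\gamma_{\rm new}+g^Tv$, the identities $\nabla\Pi=H\Delta^0$ and $H\Delta^1=-25G^TEg$ show that the first-order change is

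$$\nabla\Pi^T(\Delta^0+\alpha\Delta^1)+\alpha(\gamma_{\rm new}-g^T\nabla_\pi P)=\|\Delta^0\|_H^2+\alpha(\gamma_{\rm new}+g^Tv).$$

By Lemma 4.1, $\gamma_{\rm new}+g^Tv\ge1$. Hence $\Pi$ changes by at least $\alpha-\alpha^2\rho^2/2\ge\alpha-1/128$, and $\alpha=1/64$ for a short cut.

Raising $h$ does not decrease $\Pi$, and a reset removes a term $\frac12(1-\lambda_i/\bar\lambda_i)^2\ge1/8$. ∎

Only long cuts can decrease $\Pi$, and a single reset more than repays the loss. It remains to count the long cuts that are never reset.

**Lemma 5.2.** *At the start of any iteration, let $N_0$ be the number of stored long cuts that have never been reset. Then $N_0/128\le4T/\eta+P/2$.*

**Proof.** Number these cuts $1,\dots,N_0$ in order of arrival, with values $\alpha_k$ and $\rho_k$ from (5.2). Then $\alpha_k\rho_k=1/8$ and $\alpha_k\le1/64$. Let $K$ and $K_D$ be the current matrices (3.1) of Algorithms PM and DM respectively, and define

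$$W_k=K^{-1}+25\sum_{i\le k}\alpha_i^2g_ig_i^T.$$

When cut $k$ arrived, $E^{-1}\succeq K^{-1}$ held and cuts $1,\dots,k-1$ had reference values $\alpha_i$. Hence (5.3) gives $\rho_k^2\le25g_k^TW_{k-1}^{-1}g_k$, and

$$\frac{\det W_k}{\det W_{k-1}}=1+25\alpha_k^2g_k^TW_{k-1}^{-1}g_k\ge\frac{65}{64}.$$

With (3.2), this gives $\ln\det W_{N_0}\ge N_0/65-P/2$.

On the other hand, $K^{-1}\preceq I\preceq K_D$. By Lemmas 4.1 and 4.3,

$$\ln\det W_{N_0}\le\ln\det K_D+25\sum_k\alpha_k^2g_k^TK_D^{-1}g_k\le\frac{4T}\eta+\frac{25N_0}{4096}.$$

The result follows because $1/65-25/4096>1/128$. ∎

**Theorem 5.1.** *Suppose that $(x^0,y^0,s,1)$ is rounded, (2.3) holds, and $\theta\in[f(y^0)-B,f(y^0)]$. Then Algorithm PM finds either a feasible $y$ with $f(y)\le\theta+\eta B$ or a feasible $x$ with $\ell(x)\ge\theta$. With $N=\sqrt B\log(nB)$, it uses $O(N)$ solves with $L$ and $O(N(n+mN+N^2))$ other operations, including those of Algorithm DM.*

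**Proof.** The two outcomes are justified by Lemmas 4.3 and 2.2.

Consider the start of an iteration at which the condition of the while loop holds, and let $\beta=2\sqrt B$. By (3.2), and the inequality $\ln t\le\ln a+t/a-1$ with $a=8n\beta$,

$$\Pi+P\le\gamma^T\lambda<\beta\big(1+\ln(4+2nP)\big)\le\beta\ln(8n\beta)+1+P/4. \tag{5.4}$$

Let $N_1$ count the accepted ascent steps and short cuts so far, $N_2$ the accepted long cuts, and $N_3$ the resets. Then $N_2\le N_0+N_3$. Since $\Pi=0$ initially, Lemmas 5.1 and 5.2 give

$$\Pi\ge\frac{N_1-N_2+16N_3}{128}\ge\frac{N_1+15N_3}{128}-\frac{4T}\eta-\frac P2.$$

Combining this with (5.4), we obtain

$$\frac{N_1+15N_3}{128}+\frac P4\le\frac{4T}\eta+\beta\ln(8n\beta)+1=O(N).$$

Thus $N_1$, $N_3$ and $P$ are $O(N)$, and so are $N_0$ and $N_2$. By Lemma 3.2 and (3.2), the number of failed tests is $O(N)$ as well. Hence Algorithm PM stops after $O(N)$ iterations.

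Every pass through the loop of Algorithm DM returns a cut, accepts a step, or fails a test. By Lemmas 3.2 and 4.3, there are $O(N)$ passes in all.

An iteration of either algorithm needs $O(1)$ solves and $O(n)$ operations on $n$-vectors. The matrices $E$ and $E^{-1}$ are stored as the identity plus $O(N)$ terms of rank one, so a product with $E$, $E^{-1}$, $G$ or $G^T$ costs $O(mN)$. The matrix $H$ has order $O(N)$. It is bordered when a cut is stored, and changes by rank one at a reset or an update of $E$. Its inverse can therefore be maintained in $O(mN+N^2)$ operations per change. Forming the final combination of cuts costs $O(nN)$. ∎

**Corollary 5.1.** *If $(x^0,y^0,s,1)$ is rounded and (2.3) holds, then feasible $x$ and $y$ with $f(y)-\ell(x)\le B/144$ can be found within the bounds of Theorem 5.1.*

**Proof.** Maintain an interval $[\theta_1,\theta_2]$ and feasible points with $\ell(x)\ge\theta_1$ and $f(y)\le\theta_2+\eta B$. By (2.4), we may begin with $x^0$, $y^0$ and $[f(y^0)-B,f(y^0)]$. A fresh run of Algorithms PM and DM with $\theta$ at the midpoint halves the interval. After nine runs, $f(y)-\ell(x)\le B/512+\eta B\le B/144$. ∎

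## 6. A Primal-Dual Method

### 6.1. The Major Iteration

The cost in Corollary 5.1 is governed by $\sqrt B$, so the ratio $x^Tz/\mu$ must be kept near $m$ rather than $n$. Define

$$R=\lceil\log_2(mn)\rceil+7,\qquad\Lambda=8R,\qquad B=144\Lambda^2m.$$

We call a rounded point *well rounded* if $x^Tz(y)\le108\Lambda^2m\mu$.

A major iteration adds multiples of $R$ feasible pairs to the current pair. This can only increase the primal variables and the dual slacks. An index is finished once it can satisfy (2.1) with eight times the present $\mu$. The weight placed on the unfinished indices is doubled in each round.

**Algorithm PD** (Major Iteration, scaled so that $\mu=1$)

> Factorize $AX^0S^{-1}A^T=LL^T$;
> Set $(x',y',z')=(x^0,y^0,z^0)$ and $J_1=\{1,\dots,n\}$;
> **for** $i=1,\dots,R$ **do**
> &emsp;Set $w_j=2^{i-1}/n$ for $j\in J_i$, and $w_j=0$ otherwise;
> &emsp;Use Corollary 5.1 to find feasible $x^i$, $y^i$ with $f(y^i)-\ell(x^i)\le\Lambda^2m$;
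> &emsp;Add $(3/R)(x^i,y^i,z(y^i))$ to $(x',y',z')$;
> &emsp;Find estimates $\tilde q_j$ with $q_j(X'S^{-1})\le\tilde q_j\le2q_j(X'S^{-1})$;
> &emsp;Set $J_{i+1}=\{j\in J_i:\ z_j'<8s_j,\text{ and either }x_j's_j<8/n\text{ or }64\tilde q_j>s_j^2\}$;
> **end do**;
> Set $s_j'=8s_j$ if $z_j'\ge8s_j$, and $s_j'=s_j$ otherwise;
> **return** $(x'/4,\ y'/4,\ s'/4,\ 1/2)$.

Every subproblem uses the same rounded point and the same factor $L$.

**Lemma 6.1.** *Suppose that the initial point is well rounded. Then in every round $e^Tw\le70m$, condition (2.3) holds, and $(x^i)^Tz(y^i)\le36\Lambda^2m$. The set $J_{R+1}$ is empty.*

**Proof.** In the first round $e^Tw=1$. Suppose that $e^Tw\le70m$ in round $i$. The left side of (2.3) is then at most $143\Lambda^2m$, so Corollary 5.1 applies. Lemma 2.1 gives $(x^i)^Tz(y^i)\le36\Lambda^2m$.

For $j\in J_{i+1}$, either $x_j's_j<8/n$ or $x_j's_j<128(x_j'/s_j)\,q_j(X'S^{-1})$. Hence

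$$\sum_{j\in J_{i+1}}x_j's_j\le8+128m\le136m. \tag{6.1}$$

Each such index also has $(3/R)z_j(y^i)<8s_j$, that is, $z_j(y^i)<\Lambda s_j/3$.

Divide $J_{i+1}$ into two parts. The indices with $x_j^is_j\le\Lambda w_j/3$ have total weight at most $18m$, by Lemma 2.1. The others satisfy $x_j's_j\ge(3/R)x_j^is_j>8w_j$, so by (6.1) they have total weight at most $17m$. Therefore

$$|J_{i+1}|\,2^{i-1}/n\le35m.$$

This gives $e^Tw\le70m$ in the next round. Since $2^{R-1}/n\ge64m$, it also shows that $J_{R+1}$ is empty. ∎

**Lemma 6.2.** *If Algorithm PD starts from a well-rounded point, it returns a well-rounded point with $\mu$ halved.*

**Proof.** The pair $(x'/4,y'/4)$ is a convex combination of feasible pairs, and its slack vector is $z'/4\ge s'/4$. The gap $c^Tx-b^Ty$ is linear, so by Lemma 6.1 the new gap is at most

$$(108+3\cdot36)\Lambda^2m/4=108\Lambda^2m\cdot\tfrac12 .$$

The remaining conditions in (2.1) are $x_j's_j'\ge8/n$ and $8q_j(X'S'^{-1})\le(s_j')^2$. Since $s'\le8s$, it is enough to show that

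$$x_j's_j'\ge8/n\qquad\text{and}\qquad64\,q_j(X'S^{-1})\le(s_j')^2. \tag{6.2}$$

If $s_j'=8s_j$, these follow from $x'\ge x^0$ and (2.1) at the initial point. Otherwise $z_j'<8s_j$ in every round. Since $J_{R+1}$ is empty, the index $j$ was removed in some round, and (6.2) held at that time. Later increases in $x'$ preserve it. ∎

### 6.2. Computing the Estimates

The numbers $q_j(X'S^{-1})$ can be computed exactly from a new factorization. The entries of the inverse that lie in the symbolic pattern of the Cholesky factor can be found in a constant multiple of the operations needed for the factorization (Erisman and Tinney [10]). These include every entry needed for the $q_j$, which then cost no more, up to a constant, than forming the matrix. In the deterministic variant we regard this work as part of the factorization.

Alternatively, $L$ can be used again, together with random projection as in Spielman and Srivastava [19]. We need the following form of the Johnson–Lindenstrauss lemma [1]. Given $n$ vectors and $\delta\in(0,1)$, a scaled random sign matrix with $O(\log(n/\delta))$ rows preserves all their squared lengths to within a factor $1\pm1/10$, with probability at least $1-\delta$.

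**Lemma 6.3.** *Suppose that the initial point is well rounded and the estimates in all earlier rounds were valid. Then estimates for the current round that are valid with probability at least $1-\delta$ can be found from $O(\sqrt B\log(n/\delta))$ solves with $L$, and $O(n)$ other operations per solve.*

**Proof.** Let $M=L^{-1}AX'S^{-1}A^TL^{-T}=\sum_jx_j's_j\hat a_j\hat a_j^T$. By (2.2), its eigenvalues lie between $1$ and $(x')^Tz'$. The pair $(x',y')$ is $\tau$ times a feasible pair, for some $\tau\le4$. Hence by Lemma 6.1,

$$(x')^Tz'=\tau(c^Tx'-b^Ty')\le4\cdot216\Lambda^2m=6B.$$

Chebyshev iteration provides a polynomial $\psi$ of degree $O(\sqrt B)$ such that $|1-t\psi(t)|\le1/20$ on $[1,6B]$. Let

$$V=(X'S^{-1})^{1/2}A^TL^{-T}\psi(M)L^{-1}.$$

Then $\|Va_j\|^2/q_j(X'S^{-1})$ lies in $[0.95^2,1.05^2]$ for every nonzero column $a_j$. If $\Phi$ is the random matrix, the numbers $\tilde q_j=\frac54\|\Phi Va_j\|^2$ are valid with the stated probability. Each row of $\Phi VA$ costs $O(\sqrt B)$ solves. ∎

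Since $R=O(\log n)$ and $B=O(m\log^2n)$, Corollary 5.1 and Lemmas 6.1 to 6.3 give the following result.

**Theorem 6.1.** *Let a well-rounded point and $\delta\in(0,1)$ be given. With probability at least $1-\delta$, Algorithm PD finds a well-rounded point with $\mu$ halved, using one factorization and $O(\sqrt m\log^2n\,\log(n/\delta))$ solves. The deterministic variant does so using $O(\log n)$ factorizations and $O(\sqrt m\log^3n)$ solves. In both cases the other work is $O(n)$ operations per solve, plus $O(m^2\log^7n)$.* ∎

## 7. Getting Started

A point on the ordinary central path need not be well rounded with $\mu$ equal to its barrier parameter, since the ratio $x^Tz/\mu$ is then $n$. We obtain a suitable point by placing almost all the initial weight on $2m+2$ artificial variables.

From now on $A$ may be any nonzero matrix. Assume that (1.1) has an optimal pair with

$$\|x^*\|_1\le\Omega,\qquad\|y^*\|_\infty\le\Omega, \tag{7.1}$$

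where $\Omega>0$ is known. Define

$$\xi_0=2\|c\|_\infty+4\Omega\max_j\|a_j\|,\qquad\mu_0=\Omega(\|b\|_1+\xi_0).$$

Consider the problem, in nonnegative variables,

$$
\begin{array}{ll}
\text{minimize} & c^Tx+2\Omega e^T(x_P+x_N)+2\xi_0x_U\\
\text{subject to} & Ax+x_P-x_N=b,\qquad-e^Tx-x_L+x_U=-2\Omega.
\end{array} \tag{7.2}
$$

Its dual is to maximize $b^Ty-2\Omega\xi$ subject to $A^Ty-\xi e\le c$, $\|y\|_\infty\le2\Omega$ and $0\le\xi\le2\xi_0$.

The constraint matrix of (7.2) has full row rank, $m+1$ rows and at most $4n$ columns. The matrices to be factorized consist of $ADA^T$ plus a positive diagonal, bordered by one row and column. The border costs one solve.

**Lemma 7.1.** *The following point is well rounded for (7.2), with $\mu=\mu_0$ and $s$ equal to the dual slacks:*

$$y=0,\quad\xi=\xi_0,\quad x=\frac{2\mu_0}{n\xi_0}e,\quad x_L=\frac{4\mu_0}{\xi_0}+2\Omega,\quad x_U=\frac{6\mu_0}{\xi_0},$$

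$$x_P=\frac{\mu_0}{2\Omega}e+(b-Ax)_+,\qquad x_N=\frac{\mu_0}{2\Omega}e+(Ax-b)_+.$$

**Proof.** The equations of (7.2) hold by substitution. The slacks of the original columns lie in $[\xi_0/2,3\xi_0/2]$. Those of $x_P$ and $x_N$ are $2\Omega$, and those of $x_L$ and $x_U$ are $\xi_0$. Every product of a variable and its slack is therefore at least $\mu_0/n$.

The artificial columns alone contribute at least $\mu_0\operatorname{diag}(I/(2\Omega^2),\ 8/\xi_0^2)$ to the matrix being factorized. For an original column this gives

$$\mu_0q_j\le2\Omega^2\|a_j\|^2+\xi_0^2/8\le\xi_0^2/4\le s_j^2.$$

For the artificial columns it gives $\mu_0q_j\le2\Omega^2$ or $\mu_0q_j\le\xi_0^2/8$, as required.

Finally, $\|Ax\|_\infty\le\mu_0/(2\Omega)$. The gap is thus at most

$$3\mu_0+(3m\mu_0+2\Omega\|b\|_1)+(10\mu_0+2\Omega\xi_0)=(3m+15)\mu_0. \qquad ∎$$

**Theorem 7.1.** *Let $A\ne0$, and suppose that (1.1) has optimal value $f^*$ and an optimal pair satisfying (7.1) for a known $\Omega$. Let $0<\epsilon\le\mu_0$ and $0<\delta<1$. In exact arithmetic,*

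$$\bar k=\log_2(\mu_0/\epsilon)+O(\log n)$$

*major iterations applied to (7.2) give, with probability at least $1-\delta$, vectors $x\ge0$ and $y$ such that*

$$\|Ax-b\|_1\le\epsilon/\Omega,\qquad A^Ty\le c+(\epsilon/\Omega)e,\qquad|c^Tx-f^*|\le\epsilon,\qquad|b^Ty-f^*|\le\epsilon.$$

*The method uses $\bar k$ factorizations and $O(\bar k\sqrt m\log^2n\,\log(n\bar k/\delta))$ solves. The deterministic variant always succeeds, and uses $O(\bar k\log n)$ factorizations and $O(\bar k\sqrt m\log^3n)$ solves. In both cases the other work is $O(n)$ operations per solve, plus $O(\bar km^2\log^7n)$.*

**Proof.** Let $\bar k=\lceil\log_2(108\Lambda^2(m+1)\mu_0/\epsilon)\rceil$, with $\Lambda$ defined by the dimensions of (7.2). Starting from Lemma 7.1, apply Theorem 6.1 $\bar k$ times with failure probability $\delta/\bar k$. The result is a feasible pair for (7.2) whose objective values $f_P$ and $f_D$ differ by at most $\epsilon$.

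Let $\zeta=\|Ax-b\|_1$. From $x\ge0$ and $A^Ty^*\le c$ we have $c^Tx\ge f^*-\Omega\zeta$. From $x^*\ge0$ and $A^Ty\le c+\xi e$ we have $b^Ty\le f^*+\Omega\xi$. Hence

$$f_P\ge c^Tx+2\Omega\zeta\ge f^*+\Omega\zeta,\qquad f_D=b^Ty-2\Omega\xi\le f^*-\Omega\xi.$$

It follows that $\Omega(\zeta+\xi)\le\epsilon$, that $c^Tx\le f_P\le f^*+\epsilon$, and that $b^Ty\ge f_D\ge f^*-\epsilon$. Together these give all four inequalities. ∎

## 8. Further Comments

Let $C_F$ be the cost of forming and factorizing one matrix, and let $C_S\ge n$ be the cost of a solve. The work per bit in Theorem 7.1 is

$$\tilde O(C_F+\sqrt m\,C_S+m^2),$$

compared with $\tilde O(\sqrt m\,(C_F+C_S))$ when the method of [16] is refactorized at every step. For example, suppose that each column of $A$ has $O(1)$ nonzeros and that $AA^T$ has the pattern of a three-dimensional grid. Nested dissection gives $C_F=O(n+m^2)$ and $C_S=O(n+m^{4/3})$. The work per bit is then $\tilde O(n\sqrt m+m^2)$, whereas refactorization and the bound of [17] both give $\tilde O(n\sqrt m+m^{2.5})$.

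The term $m^2$ arises from storing the cuts and the rank-one corrections as dense vectors. It removes the advantage when factorizations are very cheap, and we do not know whether it can be avoided. For dense problems the bounds here do not improve on the running times of [4] and [13]. We also do not know whether a single factorization per bit can be achieved with $\tilde O(\sqrt m)$ solves without randomization, which is used only in Lemma 6.3.

The minor iterations are not Newton steps, and the analysis does not claim that an old factor remains a good preconditioner for the Newton equations. It relies on the fact that the matrices $K$ only increase and that their total growth in trace is $\tilde O(\sqrt m)$. Whatever curvature the factor fails to describe can therefore be learned with that many solves. The effect of rounding error on this process remains to be studied.
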